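\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}\,}
\newcommand{\Rp}{\mathcal{R}^{p}_n}
\newcommand{\Rf}{\mathcal{R}^{f}_n}
\newcommand{\wu}{\overline{w}}
\newcommand{\wl}{\underline{w}}
\allowdisplaybreaks

\begin{document}

\title[Deconvolution with many atoms]{Deconvolution for a distribution with many atoms: rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ independent copies of $X=Y+Z,$ where the error $Z$ is independent of $Y$ and has a known distribution. The law of $Y$ consists of at most $m$ atoms of total mass $p$ and an absolutely continuous part $(1-p)f,$ with $f$ in a Sobolev ball of order $\alpha.$ The positions of the atoms are unknown and need not be separated, and $m$ may grow with $n.$ We ask how many atoms can be told apart from the density. For supersmooth errors we find the minimax rates for $p$ and $f$ for all $m$ and $n.$ In the normal case the minimax mean square error for $p$ is of order $\min(1,m^2/\log n)^{\alpha+1/2}.$ For ordinary smooth errors of order $\beta$ the rate for $p$ is that of a single atom at zero, with $n$ replaced by $n/m^{2\beta}$ if the positions are given, and by $n/m^{2\beta+1},$ up to logarithmic factors, if they are not. The corresponding rates for $f$ are derived too. The upper bounds for unknown positions are attained by one convex programme that does not involve $m.$ Up to logarithmic factors, the same estimator is rate-optimal when there are infinitely many atoms with polynomially decaying masses, and when the singular part is carried by a fractal set.
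\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $X_i=Y_i+Z_i,$ $i=1,\ldots,n,$ where all the $Y_i$'s and $Z_i$'s are independent. The errors $Z_i$ have a known density $f_Z,$ while the $Y_i$'s have an unknown law $\mu$ with Lebesgue decomposition
\begin{equation}
\label{model}
\mu(dx)=\nu(dx)+(1-p)f(x)dx,\qquad p=\nu(\R).
\end{equation}
Here $f$ is a smooth probability density and $\nu$ is a singular measure. Our main example is a measure $\nu$ with at most $m$ atoms, about whose positions and masses nothing is known. The aim is to estimate $p$ and $f.$

The case $\nu=p\delta_0$ is called deconvolution for an atomic distribution. It goes back to \cite{ejs} and \cite{lee}, and its minimax theory is due to \cite{ges}. For $f$ in a Sobolev ball of order $\alpha$ they showed that the minimax mean square error for $p$ is of order $n^{-(2\alpha+1)/(2\alpha+2\beta)}$ for ordinary smooth errors of order $\beta,$ and of order $(\log n)^{-(\alpha+1/2)}$ for normal errors. They also showed that $f$ can be estimated at the same rate as when the atom is absent. An adaptive procedure for one atom is given in \cite{costa}, and sieve estimators for a fixed finite number of atoms in \cite{lee2}. Purely atomic laws with unknown positions are the subject of the large literature on finite mixtures, see e.g.\ \cite{supermix}, but there the atoms do not have to be separated from a density. Finally, \cite{lasserre} studies the computation of a Lebesgue decomposition from exactly known moments. We are not aware of minimax results for \eqref{model} with a growing number of atoms, or with a singular continuous $\nu.$

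The examples that motivate the model with one atom also suggest \eqref{model}. A faulty device may return any of several undocumented values instead of the true one. Next to silent mutations and a continuum of rare ones, a virus lineage may undergo recurrent mutations, each with its own fixed effect on fitness. In empirical Bayes problems, groups of means may be tied at values other than zero. In each case $p$ is the proportion of observations that come from the discrete mechanism. Since every density is a weak limit of discrete laws, $p$ cannot be estimated uniformly well when $m$ is too large. The question is how large $m$ can be, and how the risk grows with it.

We now construct the estimators. We write $\phi_\sigma(t)=\int e^{itx}\sigma(dx)$ for the Fourier transform of a measure or a function, $\phi_Z$ for the characteristic function of the error, and $\phi_{emp}(t)=n^{-1}\sum_{j}e^{itX_j}.$ Integrable functions are identified with the measures they define. Put
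\begin{equation*}
\|g\|_H^2=\int|\phi_g(t)|^2(1+|t|^{2\alpha})dt.
\end{equation*}
Fix a kernel $u$ such that $\phi_u$ is even, infinitely differentiable, takes values in $[0,1],$ equals one on $[-2,2]$ and vanishes outside $[-3,3].$ Let $u_T(x)=Tu(Tx).$ The usual deconvolution kernel estimator
\begin{equation*}
\hat\mu_T(x)=\frac{1}{2\pi}\int e^{-itx}\frac{\phi_{emp}(t)}{\phi_Z(t)}\phi_u(t/T)dt
\end{equation*}
is unbiased for $u_T*\mu(x),$ whether or not $\mu$ has a density. Let $\Lambda(T)=\sup_{|t|\le 3T}|\phi_Z(t)|^{-1}.$

Given $K>0$ and $0<p^*<1,$ let $\mathcal M$ be the set of pairs $(\nu',g')$ of a nonnegative measure and a nonnegative function, such that $\nu'(\R)\le p^*,$ $\|g'\|_H^2\le K$ and $\nu'+g'$ is a probability measure. We call a pair feasible if for $T=1,\ldots,\lceil\sqrt n\rceil$
\begin{equation}
\label{feasible}
\begin{split}
\|u_T*(\nu'+g')-\hat\mu_T\|_\infty&\le 2C_0\Lambda(T)\sqrt{T\log n/n},\\
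\|u_T*(\nu'+g')-\hat\mu_T\|_2&\le 2C_0\Lambda(T)\sqrt{(T+\log n)/n},
\end{split}
\end{equation}
where $C_0$ is the constant from Lemma \ref{deviation} of the Appendix. Let $(\hat\nu,\hat g)$ minimise $\nu'(\R)$ over the feasible pairs, and define
\begin{equation}
\label{estimators}
\hat p_n=\hat\nu(\R),\qquad \hat f_n=\frac{\hat g}{1-\hat p_n}.
\end{equation}
To avoid questions of existence and measurability, we search in a fixed countable subset of $\mathcal M$ that is dense for weak convergence of $\nu'$ and $L^1$-convergence of $g',$ and take the first feasible pair that comes within $1/n$ of the infimum. If no pair is feasible, we return a fixed element of $\mathcal M.$ Observe that the minimisation problem is convex, that $\hat f_n$ is a probability density, and that $m$ appears nowhere in the definition.

Minimising a functional over a confidence set is an idea of \cite{donoho}, used for mixing proportions in \cite{patra}. Assigning as much mass as possible to the absolutely continuous part is also the principle in \cite{lasserre}. Such a construction makes $\hat p_n-1/n$ a lower confidence bound for $p,$ and the work lies in showing that $\hat p_n$ is not much smaller than $p.$

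The rates have the following heuristic explanation. A bump of width $w$ in a Sobolev ball can have mass of order $w^{\alpha+1/2}.$ If it is replaced by $m$ equally spaced atoms, its Fourier transform hardly changes at frequencies below $m/w.$ Hence, if the data are informative only up to a frequency $T,$ one expects an error of order $(m/T)^{\alpha+1/2}$ in $p.$ We show that no configuration of atoms, however clustered, is worse. When the positions are unknown, atoms can also be hidden by placing them at random, and for ordinary smooth errors this costs a further factor of about $m$ in the sample size.

Our bounds match up to constants for supersmooth errors, for known positions, and for bounded $m$ when $\alpha\geq 1/2.$ For ordinary smooth errors and a growing number of unknown positions they match up to powers of $\log n,$ and we do not determine the exact power.

The theorems are stated in Section \ref{results} and proved in Section \ref{proofs}. Four lemmas on which the proofs rest are collected in the Appendix.

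\section{Results}
\label{results}

We assume throughout that $\phi_Z$ is locally absolutely continuous and satisfies one of the next two conditions for almost all $t.$ They describe the ordinary smooth and the supersmooth case, cf.\ \cite{fan}.

\begin{cnd}
\label{os}
For some $\beta>1$ and $d_0,d_1>0,$
\begin{equation*}
|\phi_Z(t)|\ge d_0(1+|t|)^{-\beta},\qquad |\phi_Z(t)|+|\phi_Z'(t)|\le\kappa(t):=d_1(1+|t|)^{-\beta}.
\end{equation*}
\end{cnd}

\begin{cnd}
\label{ss}
For some $\beta,\gamma_0,\gamma_1,d_0,d_1>0,$
\begin{equation*}
|\phi_Z(t)|\ge d_0e^{-|t|^\beta/\gamma_0},\qquad |\phi_Z(t)|+|\phi_Z'(t)|\le\kappa(t):=d_1e^{-|t|^\beta/\gamma_1}.
\end{equation*}
\end{cnd}

The Laplace distribution satisfies the first condition and the normal distribution the second, both with $\beta=2.$ For the upper risk bounds we use only the lower bound on $|\phi_Z|$ and the integrability of $\phi_Z.$ The condition on the parameters is as follows.

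\begin{cnd}
\label{par}
For fixed $\alpha>0,$ $K>0$ and $0<p^*<1,$ the measure $\nu$ is nonnegative and singular with $p=\nu(\R)\le p^*,$ and $f$ is a probability density with $\|f\|_H^2\le K.$
\end{cnd}

Let $\Theta$ be the class of all such pairs $(\nu,f).$ For a finite set $A$ let $\Theta(A)$ be the subclass in which $\nu$ is carried by $A,$ and let $\Theta_m=\bigcup_{\#A\le m}\Theta(A).$ The mass of $\nu$ outside its $m$ largest atoms is
\begin{equation*}
\tau_m(\nu)=\inf_{\#A\le m}\nu(\R\setminus A).
\end{equation*}

\begin{rem}
We always take $n\ge3$ and $m\ge1.$ The constants implied by $\lesssim,$ $\gtrsim$ and $\asymp$ depend on $\alpha,K,p^*,u$ and the error distribution, and in Theorem \ref{infinite} on the constants that define the class. They never depend on $n,$ $m$ or $(\nu,f).$ \qed
\end{rem}

The rates are expressed through the classical deconvolution rate $v_n$ and three widths. Under Condition \ref{os} we put $v_n=n^{-2\alpha/(2\alpha+2\beta+1)}$ and
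\begin{equation*}
w_{n,m}=\rho_n(m^{2\beta}),\quad
\wu_{n,m}=\rho_n(m^{2\beta+1}\log n),\quad
\wl_{n,m}=\rho_n\bigg(\Big(\frac{m}{\log^6(em)}\Big)^{2\beta+1}\bigg),
\end{equation*}
where $\rho_n(x)=\min(1,x/n)^{1/(2\alpha+2\beta)}.$ Under Condition \ref{ss} we put $v_n=(\log n)^{-2\alpha/\beta}$ and
\begin{equation*}
w_{n,m}=\wu_{n,m}=\wl_{n,m}=\min\big(1,m(\log n)^{-1/\beta}\big).
\end{equation*}

The first theorem is an oracle inequality that holds for an arbitrary singular part.

\begin{thm}
\label{upper}
Under Condition \ref{os} or \ref{ss}, for all $(\nu,f)\in\Theta$ and all $m$ the estimators \eqref{estimators} satisfy
\begin{align*}
\ex[(\hat p_n-p)^2]&\lesssim \wu_{n,m}^{\,2\alpha+1}+\tau_m(\nu)^2,\\
\ex[\|\hat f_n-f\|_2^2]&\lesssim v_n+\wu_{n,m}^{\,2\alpha}+\tau_m(\nu)^{4\alpha/(2\alpha+1)}.
\end{align*}
On $\Theta_m$ the terms with $\tau_m(\nu)$ vanish.
\end{thm}

In the ordinary smooth case one can do better if a set $A$ of at most $m$ points is known to carry $\nu.$ Put $S=1/w_{n,m}$ and $I=\{t:S\le|t|\le8mS\}.$ Let $\widetilde P$ be the function of the form $\sum_{a\in A}z_ae^{iat},$ $z_a\in\mathbb C,$ that is closest to $\phi_{emp}/\phi_Z$ in $L^2(I).$ Let $\widetilde p_n$ be the point of $[0,p^*]$ nearest to $\widetilde P(0),$ and let
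\begin{equation*}
\widetilde f_n(x)=\frac{1}{2\pi(1-\widetilde p_n)}\operatorname{Re}\int_{-S'}^{S'}e^{-itx}\Big(\frac{\phi_{emp}(t)}{\phi_Z(t)}-\widetilde P(t)\Big)dt,
\end{equation*}
where $S'=\min(S,n^{1/(2\alpha+2\beta+1)}).$ If $w_{n,m}=1,$ we set both estimators equal to zero instead. For $A=\{0\}$ the number $\widetilde P(0)$ is an average of $\phi_{emp}/\phi_Z$ over a band of frequencies, which is an estimator of the type studied in \cite{ges}.

\begin{thm}
\label{known}
Under Condition \ref{os}, for every $A$ with $\#A\le m$ and all $(\nu,f)\in\Theta(A),$
\begin{equation*}
\ex[(\widetilde p_n-p)^2]\lesssim w_{n,m}^{2\alpha+1},\qquad
\ex[\|\widetilde f_n-f\|_2^2]\lesssim v_n+w_{n,m}^{2\alpha}.
\end{equation*}
\end{thm}

We pass to the lower bounds. For $\Theta'\subset\Theta$ define the minimax risks
\begin{equation*}
\Rp(\Theta')=\inf_{\check p_n}\sup_{\Theta'}\ex[(\check p_n-p)^2],\qquad
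\Rf(\Theta')=\inf_{\check f_n}\sup_{\Theta'}\ex[\|\check f_n-f\|_2^2],
\end{equation*}
where the infima are over all estimators.

\begin{thm}
\label{lowerknown}
Under Condition \ref{os} or \ref{ss}, for all $n$ and $m$ there is a set $A$ of at most $m$ equally spaced points, such that
\begin{equation*}
\Rp(\Theta(A))\gtrsim w_{n,m}^{2\alpha+1},\qquad \Rf(\Theta(A))\gtrsim v_n+w_{n,m}^{2\alpha}.
\end{equation*}
\end{thm}

Thus Theorem \ref{known} is sharp for the least favourable $A,$ and Theorem \ref{upper} is sharp on $\Theta_m$ in the supersmooth case. For normal errors we obtain
\begin{equation*}
\Rp(\Theta_m)\asymp\min\Big(1,\frac{m^2}{\log n}\Big)^{\alpha+1/2},\qquad
\Rf(\Theta_m)\asymp\min\Big(1,\frac{m^2}{\log n}\Big)^{\alpha}.
\end{equation*}
Uniformly consistent estimation is then possible if and only if $m=o(\sqrt{\log n}),$ and in the worst case it does not help to be told where the atoms are. The next theorem shows that for ordinary smooth errors it does help.

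\begin{thm}
\label{lowerunknown}
Let Condition \ref{os} hold. Then

(i) for all $n$ and $m,$
\begin{equation*}
\Rp(\Theta_m)\gtrsim \wl_{n,m}^{2\alpha+1},\qquad \Rf(\Theta_m)\gtrsim v_n+\wl_{n,m}^{2\alpha};
\end{equation*}

(ii) if $\alpha\ge1/2,$ then $\Rp(\Theta_1)\gtrsim(\log n/n)^{(2\alpha+1)/(2\alpha+2\beta)}.$
\end{thm}

By Theorem \ref{upper}, the bound in (ii) is the exact rate for every bounded $m.$ For general $m\le n^{1/(2\beta+1)},$ Theorems \ref{upper} and \ref{lowerunknown} show that up to powers of $\log n$ the minimax risks for $p$ and $f$ over $\Theta_m$ are, respectively,
\begin{equation*}
\Big(\frac{m^{2\beta+1}}{n}\Big)^{\frac{2\alpha+1}{2\alpha+2\beta}}
\qquad\text{and}\qquad
n^{-\frac{2\alpha}{2\alpha+2\beta+1}}+\Big(\frac{m^{2\beta+1}}{n}\Big)^{\frac{\alpha}{\alpha+\beta}}.
\end{equation*}

\begin{rem}
Disregarding logarithms, consistency breaks down at $m=n^{1/(2\beta)}$ for known positions and at $m=n^{1/(2\beta+1)}$ for unknown ones. For Laplace errors these thresholds are $n^{1/4}$ and $n^{1/5}.$ Neither depends on the smoothness of $f.$ The finding of \cite{ges} that an atom does not affect the rate for $f$ remains true for up to $n^{1/((2\beta+1)(2\alpha+2\beta+1))}$ atoms at unknown positions, and fails beyond that. \qed
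\end{rem}

Our last result concerns singular parts with infinite support. Fix $D\ge2$ and let $\Theta^\circ$ be one of the following subclasses of $\Theta,$ to each of which we attach an index $\vartheta.$
\begin{itemize}
\item[(a)] For some fixed $\eta>0,$ $\tau_j(\nu)\le Dj^{-\eta}$ for all $j\ge1.$ Here $\vartheta=(2\alpha+1)/(2\eta).$
\item[(b)] For some fixed $0<d<1$ and every $0<\varepsilon\le1,$ the support of $\nu$ can be covered by at most $D\varepsilon^{-d}$ closed intervals of length $\varepsilon.$ Here $\vartheta=d/(1-d).$
\end{itemize}
For instance, multiples of the Cantor distribution fall under (b) with $d=\log2/\log3.$

\begin{thm}
\label{infinite}
Let $w_n=n^{-1/(2\alpha+2\beta+(2\beta+1)\vartheta)}$ under Condition \ref{os} and $w_n=(\log n)^{-1/(\beta(1+\vartheta))}$ under Condition \ref{ss}, and put $\ell_n=\log(e/w_n).$ There is a constant $C\geq0,$ such that
\begin{gather*}
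\ell_n^{-C}w_n^{2\alpha+1}\lesssim\Rp(\Theta^\circ)\le\sup_{\Theta^\circ}\ex[(\hat p_n-p)^2]\lesssim\ell_n^{C}w_n^{2\alpha+1},\\
v_n+\ell_n^{-C}w_n^{2\alpha}\lesssim\Rf(\Theta^\circ)\le\sup_{\Theta^\circ}\ex[\|\hat f_n-f\|_2^2]\lesssim v_n+\ell_n^{C}w_n^{2\alpha}.
\end{gather*}
In case (a) under Condition \ref{ss} one can take $C=0.$
\end{thm}

As $\vartheta\to0,$ the exponents tend to those of \cite{ges}. The estimators use neither $\eta$ nor $d,$ and need not be told whether the singular part is discrete.

\section{Proofs}
\label{proofs}

The density $q=\mu*f_Z$ of the observations is bounded by $\|\phi_Z\|_1/(2\pi),$ whatever $\mu$ is. We write $e_x(t)=e^{itx}$ and $g=(1-p)f.$

\begin{proof}[Proof of Theorem \ref{upper}]
Let $T\le\lceil\sqrt n\rceil$ be a positive integer, let $\psi$ be the function that Lemma \ref{psi} associates with a subspace $E$ of dimension at most $m,$ and put
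\begin{equation}
\label{delta}
\delta=\Big(\frac mT\Big)^{\alpha+1/2}+\frac mT\Lambda(T)\sqrt{\frac{T\log n}{n}}+\int(1-\psi)d\nu+\frac1{\sqrt n}.
\end{equation}
We first show that
\begin{equation}
\label{general}
\ex[(\hat p_n-p)^2]\lesssim\delta^2,\qquad
\ex[\|\hat f_n-f\|_2^2]\lesssim v_n+\delta^{4\alpha/(2\alpha+1)}.
\end{equation}
Both losses are bounded by constants. We may therefore assume that $\delta\le1,$ and work on the event of Lemma \ref{deviation}, whose complement has probability at most $1/n\le\delta^2.$

Let $\sigma=\hat\nu-\nu$ and $\lambda=\hat\nu+\hat g-\mu.$ On this event the pair $(\nu,g)\in\mathcal M$ satisfies \eqref{feasible} with $C_0$ in place of $2C_0.$ The left-hand sides of \eqref{feasible} are continuous in $(\nu',g'),$ by dominated convergence in the Fourier domain. Hence our countable set contains feasible pairs with $\nu'(\R)$ arbitrarily close to $p,$ and so $\sigma(\R)\le1/n.$ By the triangle inequality, the two norms of $u_T*\lambda$ are at most $3/2$ times the right-hand sides of \eqref{feasible}. Lemma \ref{stability} now gives
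\begin{equation}
\label{lowfreq}
\sup_{|t|\le T}|\phi_\sigma(t)|\lesssim\delta.
\end{equation}
At $t=0$ this yields the first inequality in \eqref{general}.

Let $U=\lceil n^{1/(2\alpha+2\beta+1)}\rceil$ under Condition \ref{os}. Under Condition \ref{ss} let $U=\lceil c(\log n)^{1/\beta}\rceil,$ with $c>0$ so small that $\Lambda(U)\lesssim n^{1/4}$ and $U\le\lceil\sqrt n\rceil.$ In both cases
\begin{equation*}
U^{-2\alpha}+\|u_U*\lambda\|_2^2\lesssim U^{-2\alpha}+\Lambda(U)^2\frac{U+\log n}{n}\lesssim v_n.
\end{equation*}
Take $S=\frac13\min(U,\delta^{-2/(2\alpha+1)}).$ Since $\delta\ge T^{-\alpha-1/2},$ we have $3S\le T.$ Write $\Delta=\hat g-g$ as
\begin{equation*}
\Delta=(\Delta-u_S*\Delta)+u_S*\lambda-u_S*\sigma.
\end{equation*}
By Parseval's identity, the bound $\|\Delta\|_H^2\le4K$ and \eqref{lowfreq},
\begin{equation*}
\|\Delta\|_2^2\lesssim S^{-2\alpha}+\|u_U*\lambda\|_2^2+S\delta^2\lesssim v_n+\delta^{4\alpha/(2\alpha+1)}.
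\end{equation*}
Together with
\begin{equation}
\label{ratio}
(1-p^*)\|\hat f_n-f\|_2\le\|\hat g-g\|_2+|\hat p_n-p|\,\|f\|_2,
\end{equation}
this completes the proof of \eqref{general}.

Now let $w=\wu_{n,m}.$ If $w=1,$ there is nothing to prove. Otherwise let $E$ be spanned by $e_a,$ $a\in A,$ where $\#A\le m.$ Then $\psi=1$ on $A,$ and the third term in \eqref{delta} is at most $\nu(\R\setminus A).$

Under Condition \ref{os} choose $T=\lceil m/w\rceil.$ This is allowed, because $\beta>1$ and $(m/w)^{2\beta}=w^{2\alpha}n/(m\log n)\le n.$ The second term in \eqref{delta} is then at most a constant times
\begin{equation*}
w^{1/2-\beta}\sqrt{m^{2\beta+1}\log n/n}=w^{\alpha+1/2}.
\end{equation*}
Under Condition \ref{ss} choose $T=U.$ The second term is then $O(n^{-1/5}),$ while $w\ge(\log n)^{-1/\beta}.$ In both cases $m/T\lesssim w$ and $n^{-1/2}\lesssim w^{\alpha+1/2}.$ Thus $\delta\lesssim w^{\alpha+1/2}+\nu(\R\setminus A),$ and it remains to take the infimum over $A.$
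\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
We may assume that $w=w_{n,m}<1.$ Let $T=4mS,$ and let $\psi$ be given by Lemma \ref{psi} for the span of $e_a,$ $a\in A.$ Since $\psi=1$ on $A,$ every $P(t)=\sum_{a\in A}z_ae^{iat}$ satisfies
\begin{equation*}
P(t)=\frac1{2\pi}\int_{-T}^T\phi_\psi(y)P(t-y)dy.
\end{equation*}
As $\|\psi\|_2^2\le\int\psi\le2\pi m/T,$ the Cauchy-Schwarz inequality gives
\begin{equation*}
|P(t)|^2\le\frac mT\int_{-2T}^{2T}|P|^2=\frac1{4S}\int_{-2T}^{2T}|P|^2,\qquad|t|\le T.
\end{equation*}
This is a Nikolskii-type inequality, cf.\ \cite{borwein}. Integrating it over $[-S,S]$ shows that this interval carries at most half of $\int_{-2T}^{2T}|P|^2.$ Therefore
\begin{equation*}
|P(t)|^2\le\frac w2\int_I|P|^2,\qquad|t|\le T.
\end{equation*}
In other words, evaluation at $t$ is represented in $L^2(I)$ by a sum $R_t$ of the same form with $\int_I|R_t|^2\le w/2.$

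Put $\xi=(\phi_{emp}-\phi_q)/\phi_Z,$ so that $\phi_{emp}/\phi_Z=\phi_\nu+\phi_g+\xi.$ Because $\widetilde P$ is an orthogonal projection,
\begin{equation*}
\widetilde P(t)-\phi_\nu(t)=\int_I(\phi_g+\xi)\overline{R_t}.
\end{equation*}
We have $\int_I|\phi_g|^2\le Kw^{2\alpha}.$ By the boundedness of $q$ and Parseval's identity,
\begin{equation*}
\ex\Big|\int_I\xi\overline{R_t}\Big|^2\le\frac1n\int\Big|\int_Ie^{iyx}\frac{\overline{R_t(y)}}{\phi_Z(y)}dy\Big|^2q(x)dx\lesssim\frac{T^{2\beta}w}{n}\lesssim w^{2\alpha+1}.
\end{equation*}
Hence $\ex|\widetilde P(t)-\phi_\nu(t)|^2\lesssim w^{2\alpha+1}$ for $|t|\le T,$ and $t=0$ gives the first claim. Since $\ex|\xi(t)|^2\le n^{-1}|\phi_Z(t)|^{-2},$ we also get
\begin{equation*}
\ex\|(1-\widetilde p_n)\widetilde f_n-g\|_2^2\lesssim(S')^{-2\alpha}+\frac{(S')^{2\beta+1}}{n}+S'w^{2\alpha+1}\lesssim v_n+w^{2\alpha}.
\end{equation*}
The second claim follows as in \eqref{ratio}.
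\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerknown}]
We begin with some preparations that also serve for Theorem \ref{lowerunknown}. Le Cam's method will be used in the following form, see Chapter 2 of \cite{tsyb}. Suppose that $(p,f)$ is constant under each of two priors, and that the resulting laws of the sample are at total variation distance at most $1/2.$ Then the minimax risks are at least an absolute constant times the squared distances between the two values of $p$ and of $f.$

Let $f_0$ be a centred Cauchy density with a scale so large that $\|f_0\|_H^2\le K/4$ and $\|f_0\|_2\le1/8.$ If $\mu\ge f_0/2,$ then $q(x)\ge\frac12\operatorname{P}(|Z|\le a)f_0(|x|+a)$ for every $a>0,$ and so $q(x)\ge c_0/(1+x^2)$ for a constant $c_0>0.$ As in \cite{fan} and \cite{ges}, Parseval's identity then gives, for a signed measure $\sigma$ with a finite first moment,
\begin{equation}
\label{star}
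\int\frac{(\sigma*f_Z)^2}{q}\le\|\sigma\|_*^2:=\frac1{c_0}\int(\sigma*f_Z)^2(1+x^2)dx\lesssim\int\big(|\phi_\sigma|^2+|\phi_\sigma'|^2\big)\kappa^2.
\end{equation}

Fix an integer $r\ge\max(\alpha,\beta)+1.$ Given $w\in(0,1]$ and an integer $l\ge1,$ put
\begin{equation}
\label{scales}
s=\frac{w}{rl},\qquad\epsilon=cw^{\alpha+1/2},\qquad h_j=\operatorname{P}(J=j)\le\frac1l,\quad 0\le j\le r(l-1).
\end{equation}
Here $J$ is the sum of $r$ independent variables that are uniform on $\{0,\ldots,l-1\},$ and $c>0$ is a sufficiently small constant. Let $\Theta_{m,w}$ be the part of $\Theta_m$ in which $\nu$ is carried by $[0,w]$ and $p\le w^{\alpha+1/2}.$ We will show that for a constant $0<c_1\le1$ and all $w\le c_1w_{n,m}$
\begin{equation}
\label{local}
\Rp(\Theta_{m,w})\gtrsim w^{2\alpha+1},\qquad\Rf(\Theta_{m,w})\gtrsim w^{2\alpha},
\end{equation}
using only parameters from one class $\Theta(A).$

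Take $l=\lceil m/r\rceil$ and let $\Gamma$ be the law of $sJ.$ Its support $A\subset[0,w]$ has $r(l-1)+1\le m$ points. Let $G=u_{1/s}*\Gamma,$ so that $\phi_G(t)=\phi_u(st)\phi_\Gamma(t)$ and $\int G=1.$ We claim that, with $f_w(x)=f_0(x/w)/w$ and a constant $C_1,$
\begin{equation}
\label{G}
\|G\|_H\lesssim w^{-\alpha-1/2},\qquad\|G\|_2\ge\tfrac14w^{-1/2},\qquad|G|\le C_1f_w.
\end{equation}
The first bound holds because $\phi_G$ vanishes for $|t|\geq3/s,$ while for $|t|\le\pi/s$
\begin{equation*}
|\phi_\Gamma(t)|=\Big|\frac{\sin(lst/2)}{l\sin(st/2)}\Big|^r\le\min\Big(1,\frac{\pi r}{w|t|}\Big)^r.
\end{equation*}
The second holds because $\operatorname{Re}\phi_G(t)\ge\cos1>1/2$ for $|t|\le1/w.$ For the third, the rapid decay of $u$ gives $|G(x)|\le(ls)^{-1}\sum_j|u(x/s-j)|\lesssim1/w$ for all $x,$ and $|G(x)|\lesssim s/x^2\le w/x^2$ for $|x|\ge2w.$

Our two hypotheses are
\begin{equation*}
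\mu_0=g_0:=(1-C_1\epsilon)f_0+C_1\epsilon f_w,\qquad\mu_1=g_0+\epsilon(\Gamma-G).
\end{equation*}
The corresponding values of $(p,f)$ are $(0,g_0)$ and $(\epsilon,(g_0-\epsilon G)/(1-\epsilon)).$ By \eqref{G}, for small $c$ both hypotheses belong to $\Theta(A)\cap\Theta_{m,w},$ and $\mu_0\ge f_0/2.$ Since $\|g_0\|_2\le\frac18w^{-1/2},$ the $L^2$-distance between the two values of $f$ is at least $\epsilon\|G-g_0\|_2\ge cw^\alpha/8.$

The function $\phi_{\Gamma-G}(t)=(1-\phi_u(st))\phi_\Gamma(t)$ vanishes for $|t|\le2/s.$ Both it and its derivative are bounded by a constant times $|\phi_\Gamma|+|\phi_\Gamma'|.$ On every interval of length $2\pi/s$ the integral of $|\phi_\Gamma|^2+|\phi_\Gamma'|^2$ equals
\begin{equation*}
\frac{2\pi}{s}\sum_jh_j^2(1+s^2j^2)\le\frac{4\pi}{sl}\lesssim\frac1w.
\end{equation*}
Let $q_0$ and $q_1$ be the densities of the observations under the two hypotheses. Summing over such intervals and using $1/s\ge m/w,$ we obtain from \eqref{star}
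\begin{equation*}
n\chi^2(q_1,q_0)\lesssim c^2nw^{2\alpha}\sum_{j\ge1}\kappa(jm/w)^2.
\end{equation*}
Under Condition \ref{os} the right-hand side is at most a constant times $c^2nw^{2\alpha+2\beta}m^{-2\beta}\le c^2.$ Under Condition \ref{ss} we have $m/w\ge(\log n)^{1/\beta}/c_1.$ If $c_1^\beta\le2/\gamma_1,$ the sum is at most $d_1^2\sum_jn^{-j^\beta}\lesssim1/n,$ and again $n\chi^2(q_1,q_0)\lesssim c^2.$ For small $c$ Le Cam's method applies. This proves \eqref{local}, and the same bounds for $\Theta(A).$

It remains to account for $v_n.$ Under Condition \ref{ss} it is at most $w_{n,m}^{2\alpha}.$ Under Condition \ref{os} it is the classical lower bound for $\nu=0.$ We include the standard argument in order to cover all $\alpha$ and $K.$ Let $\mathcal S_j$ denote the image of a measure under $x\mapsto s(j+x),$ where $s\le1$ and $0\leq sj\le1.$ Suppose that $\xi$ is a signed measure on $[0,r]$ with total variation bounded by a constant, and that it annihilates all polynomials of degree less than $r.$ Then $|\phi_\xi(y)|+|\phi_\xi'(y)|\lesssim\min(1,|y|^{\beta}),$ and by \eqref{star}
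\begin{equation}
\label{cell}
\|\mathcal S_j\xi\|_*^2\lesssim\int\frac{\min(1,|st|^{2\beta})}{(1+|t|)^{2\beta}}dt\lesssim s^{2\beta-1}.
\end{equation}
Now take $1/s=\lceil n^{1/(2\alpha+2\beta+1)}\rceil,$ let $\xi$ be a fixed nonzero $C^\infty$ function of this kind with support in $(0,1),$ and consider
\begin{equation*}
f_0+cs^{\alpha+1}\sum_{0\le j<1/s}\omega_j\mathcal S_j\xi,\qquad\omega_j\in\{0,1\}.
\end{equation*}
The perturbation is supported on $[0,1]$ and is uniformly $O(cs^\alpha),$ and its $r$th derivative is $O(cs^{\alpha-r}).$ By H\"older's inequality its norm $\|\cdot\|_H$ is $O(c).$ So for small $c$ these are admissible densities that exceed $f_0/2.$ Changing one $\omega_j$ changes $f$ by a function with squared $L^2$-norm of order $c^2s^{2\alpha+1},$ while by \eqref{cell} $n\chi^2\lesssim c^2ns^{2\alpha+2\beta+1}\le c^2.$ Assouad's lemma, see Theorem 2.12 of \cite{tsyb}, gives the lower bound $s^{2\alpha}\asymp v_n.$
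\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerunknown}]
We start with (i). The term $v_n$ has just been obtained, and we will prove \eqref{local} for all $w\le c_1\wl_{n,m}.$ We scatter atoms at random in many small cells, using one of two lists of masses. The lists have different sums, but the same power sums of orders $2,\ldots,L.$ The difference of the sums is absorbed by $f,$ and the low frequencies of the random fluctuations are absorbed by additional atoms on a lattice. Moment matching as a method for lower bounds is familiar from e.g.\ \cite{lns} and \cite{wuyang}.

Let $L=\lceil3\log m\rceil+3,$ so that $L!\ge2^{L-1}\ge4m^2,$ and let
\begin{equation*}
l=\Big\lfloor\frac{m}{r(9L^6+r)}\Big\rfloor.
\end{equation*}
If $l=0,$ then $m$ is bounded by a constant and $\wl_{n,m}\lesssim w_{n,m},$ so that the previous proof applies once $c_1$ is decreased. Otherwise $l\gtrsim m/\log^6(em),$ and we use \eqref{scales} with this $l.$

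We first describe one cell. Let $V$ be the sum of $r$ independent uniform variables on $[0,1],$ and let $b$ be its density. Let $\mathcal L_0,\ldots,\mathcal L_{r-1}$ be the Lagrange basis polynomials for the nodes $0,\ldots,r-1,$ and let $C_2$ bound their absolute values on $[0,r].$ Define
\begin{equation*}
\pi_x=\delta_x-\sum_{k<r}\mathcal L_k(x)\delta_k,\qquad
\bar\pi=\ex[\pi_V]=b-\sum_{k<r}\ex[\mathcal L_k(V)]\delta_k,\qquad
\Upsilon=2C_2\sum_{k<r}\delta_k,
\end{equation*}
and put $C_3=\Upsilon(\R).$ For $\iota=0,1$ let $(a_i^{(\iota)})$ be the lists from Lemma \ref{powers}, whose sums are $\theta_0=1/3$ and $\theta_1=1.$ A cell of type $\iota$ is the random signed measure
\begin{equation*}
\xi=\sum_ia_i^{(\iota)}(\pi_{V_i}-\bar\pi),
\end{equation*}
where the $V_i$ are independent copies of $V.$ Every realisation of $\xi$ satisfies the assumptions of \eqref{cell}. Moreover, $b+\Upsilon+\xi$ is a nonnegative measure on $[0,r].$ Its absolutely continuous part is $(1-\theta_\iota)b,$ and it has at most $9L^6+r$ atoms, of total mass $\theta_\iota+C_3.$

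For independent cells $\xi_j$ put
\begin{equation}
\label{prior}
\mu=(1-(1+C_3)\epsilon)f_0+\epsilon\sum_{j=0}^{r(l-1)}h_j\,\mathcal S_j(b+\Upsilon+\xi_j).
\end{equation}
For small $c$ this is a probability measure with $\mu\ge f_0/2.$ That remains true if the cells have different types, or if one $\xi_j$ is replaced by zero. There are at most $rl(9L^6+r)\le m$ atoms, all in $[0,w].$

Under the prior with index $\iota$ all cells have type $\iota.$ The function $B=\sum_jh_j\mathcal S_jb$ is the density of $s(J+V)$ for independent $J$ and $V,$ and hence of the sum of $r$ independent uniform variables on $[0,w/r].$ It follows that $\|B\|_H\lesssim w^{-\alpha-1/2}$ and $\|B\|_2\ge w^{-1/2}.$ Under each prior $(p,f)$ is constant, with values
\begin{equation*}
p^{(\iota)}=(\theta_\iota+C_3)\epsilon,\qquad f^{(1)}=f_0,\qquad f^{(0)}=f_0+\frac{2\epsilon}{3(1-p^{(0)})}(B-f_0).
\end{equation*}
For small $c$ both priors are thus carried by $\Theta_{m,w},$ and
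\begin{equation*}
p^{(1)}-p^{(0)}=\tfrac23cw^{\alpha+1/2},\qquad\|f^{(1)}-f^{(0)}\|_2\ge\tfrac12cw^\alpha.
\end{equation*}

To bound the total variation distance between the two laws of the sample, we change the types of the cells one at a time. Consider the step at which cell $j$ is changed. By convexity it suffices to bound the distance conditionally on all other cells. Let $q$ be the density of an observation when $\xi_j$ is replaced by zero in \eqref{prior}, and let
\begin{equation*}
\varrho=\epsilon h_j\frac{(\mathcal S_j\xi_j)*f_Z}{q}.
\end{equation*}
Then $\int\varrho q=0.$ By \eqref{star} and \eqref{cell}, for every realisation
\begin{equation*}
n\int\varrho^2q\lesssim n\epsilon^2l^{-2}s^{2\beta-1}\lesssim c^2nw^{2\alpha+2\beta}l^{-2\beta-1}\lesssim c^2.
\end{equation*}
We choose $c$ so that the left-hand side is at most one.

Let $\mathbb E_\iota$ denote expectation over a cell $\xi_j$ of type $\iota.$ The density of the sample with respect to $q^{\otimes n}$ is $\mathbb E_\iota\prod_{i\le n}(1+\varrho(x_i)).$ When the product is expanded, the terms that belong to different subsets of $\{1,\ldots,n\}$ are orthogonal in $L^2(q^{\otimes n}).$ The squared total variation distance for this step is therefore at most
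\begin{equation}
\label{expansion}
\frac14\sum_{k=1}^n\binom nk\big\|\mathbb E_0[\varrho^{\otimes k}]-\mathbb E_1[\varrho^{\otimes k}]\big\|_{L^2(q^{\otimes k})}^2.
\end{equation}
For fixed $x_1,\ldots,x_k$ the vector $(\varrho(x_1),\ldots,\varrho(x_k))$ has the form $\sum_ia_i^{(\iota)}N_i,$ where the $N_i$ are i.i.d.\ bounded centred vectors whose law does not depend on $\iota.$ Its mean is zero, and its joint cumulants of order $k'\ge2$ are those of $N_1$ multiplied by $\sum_i(a_i^{(\iota)})^{k'}.$ By Lemma \ref{powers} its cumulants, and hence its moments, of order at most $L$ are the same for both types. So the terms of \eqref{expansion} with $k\le L$ vanish. In the other terms the squared norm is at most $4n^{-k},$ and \eqref{expansion} is at most $\sum_{k>L}1/k!\le1/L!.$

There are at most $m$ steps, so that the total distance is at most $m/\sqrt{L!}\le1/2.$ Le Cam's method yields \eqref{local}, and (i) follows.

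For (ii) it suffices to consider large $n,$ in view of Theorem \ref{lowerknown}. Let $w=(\log n/n)^{1/(2\alpha+2\beta)},$ $\epsilon=cw^{\alpha+1/2}$ and $\sigma=\epsilon(\delta_0-u_{1/w}),$ and let $\sigma_a$ be the translate of $\sigma$ by $a.$ We compare $\mu=f_0$ with $\mu=f_0+\sigma_a,$ where $a$ is uniform on $[0,1].$ Since $\alpha\ge1/2,$ we have $\epsilon|u_{1/w}(x-a)|\lesssim cf_0(x).$ Also $\epsilon\|u_{1/w}\|_H\lesssim c.$ For small $c$ all these laws thus belong to $\Theta_1,$ with $p=0$ and $p=\epsilon,$ respectively. The $\chi^2$-divergence between the two laws of the sample is
\begin{equation*}
\int_0^1\!\!\int_0^1\Big(1+\frac{\mathcal K(a,a')}{n}\Big)^nda\,da'-1,\qquad
\mathcal K(a,a')=n\int\frac{(\sigma_a*f_Z)(\sigma_{a'}*f_Z)}{f_0*f_Z}.
\end{equation*}
We have $|\phi_\sigma(t)|+|\phi_\sigma'(t)|\lesssim\epsilon1_{[|t|\ge2/w]}.$ By \eqref{star}, $\mathcal K(a,a)\lesssim n\epsilon^2w^{2\beta-1}=c^2\log n.$ As $\mathcal K$ is positive semidefinite, for small $c$ we get $|\mathcal K|\le R:=\frac14\log(1/w).$ For real $\theta\in L^2[0,1],$ again by \eqref{star},
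\begin{equation*}
\iint\theta(a)\theta(a')\mathcal K(a,a')da\,da'\le n\|\theta*\sigma\|_*^2\lesssim n\epsilon^2w^{2\beta}\|\theta\|_2^2\lesssim Rw\|\theta\|_2^2.
\end{equation*}
The integral operator with kernel $\mathcal K$ thus has trace at most $R$ and norm $O(Rw),$ whence $\iint\mathcal K^2\lesssim R^2w.$ The divergence is at most $e^R\iint|\mathcal K|\lesssim Rw^{1/4},$ which tends to zero. Le Cam's method gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
Let $m=\lfloor w_n^{-\vartheta}\rfloor.$ By the definition of $w_n,$
\begin{equation*}
\ell_n^{-C}w_n\lesssim\wl_{n,m}\le w_n,\qquad\wu_{n,m}\lesssim\ell_n^Cw_n
\end{equation*}
for some $C,$ and under Condition \ref{ss} this holds with $C=0.$

For the lower bounds let $w=c_1\wl_{n,m}.$ By \eqref{local} and the bound $v_n$ from the proof of Theorem \ref{lowerknown}, it is enough to check that $\Theta_{m,w}\subset\Theta^\circ.$ In case (a), $\tau_j(\nu)=0$ for $j\ge m,$ while $\tau_j(\nu)\le w_n^{\alpha+1/2}\le m^{-\eta}$ for $j<m.$ In case (b), the number of intervals of length $\varepsilon$ needed to cover the support is at most
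\begin{equation*}
1+\min(m,w/\varepsilon)\le1+m^{1-d}(w/\varepsilon)^d\le2\varepsilon^{-d},
\end{equation*}
because $m^{1-d}\le w_n^{-d}.$

The upper bounds in case (a) follow from Theorem \ref{upper}, since $\tau_m(\nu)\lesssim w_n^{\alpha+1/2}.$ In case (b) we use \eqref{general}. Let $T=\lceil w_n^{-1-\vartheta}\rceil\le\lceil\sqrt n\rceil$ under Condition \ref{os}, and $T=U$ under Condition \ref{ss}. In both cases $T\asymp w_n^{-1-\vartheta}$ and $T^{d-1}\asymp w_n.$ Cover the support of $\nu$ by at most $DT^d$ intervals of length $1/T,$ with centres $x_j.$ Choose a positive integer $k\lesssim\ell_n$ with $1/k!\le w_n^{\alpha+1/2},$ and let $E$ be spanned by the functions $t^{k'}e^{ix_jt},$ $0\le k'<k.$ Taylor's formula for $e^{it(x-x_j)}$ shows that $e_x$ is within $1/k!$ of $E$ for every $x$ in the support of $\nu.$ Hence $\int(1-\psi)d\nu\le w_n^{\alpha+1/2}.$ The dimension of $E$ is at most $m'=\lceil DkT^d\rceil,$ and $m'/T\lesssim\ell_nw_n.$

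Under Condition \ref{os} we have $w_nT^{\beta+1/2}n^{-1/2}\asymp w_n^{\alpha+1/2}$ and $\log n\asymp\ell_n.$ Under Condition \ref{ss} the second and fourth terms of \eqref{delta} are $O(n^{-1/5}).$ So in both cases \eqref{delta}, with $m'$ in place of $m,$ is at most a constant times $w_n^{\alpha+1/2}$ times a power of $\ell_n.$ The result follows from \eqref{general}.
\end{proof}

\appendix
\section*{Appendix A}

The function $\psi$ of the first lemma is the signal function of the MUSIC algorithm of \cite{schmidt}. Its periodic version is studied in Section 3 of \cite{catala}.

\begin{lem}
\label{psi}
Let $E$ be a subspace of $L^2([0,T],dt/T)$ of dimension at most $m,$ and let $\psi(x)$ be the squared norm of the orthogonal projection of $e_x$ on $E.$ Then $\psi$ is continuous, $\phi_\psi$ vanishes outside $[-T,T],$ and
\begin{equation*}
1-\psi(x)=\operatorname{dist}(e_x,E)^2\in[0,1],\qquad\int\psi(x)dx\le\frac{2\pi m}{T}.
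\end{equation*}
\end{lem}

\begin{proof}
The identity holds because $e_x$ has norm one. If $(\varphi_j)$ is an orthonormal basis of $E,$ then
\begin{equation*}
\psi(x)=\sum_j\Big|\frac1T\int_0^Te^{itx}\overline{\varphi_j(t)}dt\Big|^2.
\end{equation*}
Each summand is continuous, has its Fourier transform supported on $[-T,T],$ and integrates to $2\pi/T$ by Parseval's identity.
\end{proof}

The next lemma is the main step in the upper bounds. It is related to Logan's phenomenon, by which a signal on a small set can be separated from a band-limited one through $L^1$-minimisation, see \cite{logan}. Here only the frequencies below $3T$ are available, and $\psi$ plays the part of the indicator of the small set.

\begin{lem}
\label{stability}
Let $\nu,\nu'$ be finite nonnegative measures, and let $g,g'$ be integrable functions with $\|g\|_H^2\le K$ and $\|g'\|_H^2\le K.$ Put $\sigma=\nu'-\nu$ and $\lambda=\sigma+g'-g.$ With $\psi$ as in Lemma \ref{psi},
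\begin{equation*}
\sup_{|t|\le T}|\phi_\sigma(t)|\lesssim\Big(\frac mT\Big)^{\alpha+1/2}+\frac mT\|u_T*\lambda\|_\infty+\int(1-\psi)d\nu+\max(\sigma(\R),0).
\end{equation*}
\end{lem}

\begin{proof}
Denote the left-hand side, which is finite, by $M.$ Put $\Delta=g'-g$ and
\begin{equation*}
\omega=\frac{2\pi m}{T},\qquad z=\|u_T*\lambda\|_\infty,\qquad\tau=\int(1-\psi)d\nu,\qquad Q=\omega z+\int\psi|\Delta|.
\end{equation*}
For $|t|\le T$ the Fourier transform of $e^{itx}\psi(x)$ is supported on $[-2T,2T],$ so that this function is unchanged by convolution with the even function $u_T.$ Hence
\begin{equation}
\label{near}
\Big|\int e^{itx}\psi\,d\sigma\Big|=\Big|\int e^{itx}\psi\,(u_T*\lambda-\Delta)\,dx\Big|\le Q.
\end{equation}
The case $t=0$ implies that
\begin{equation*}
\int(1-\psi)d\nu'=\tau+\sigma(\R)-\int\psi\,d\sigma\le\tau+\sigma(\R)+Q.
\end{equation*}
Since $1-\psi,$ $\nu$ and $\nu'$ are nonnegative, $|\int e^{itx}(1-\psi)d\sigma|\le2\tau+\sigma(\R)+Q.$ Adding \eqref{near}, we get
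\begin{equation}
\label{M}
M\le2Q+2\tau+\sigma(\R).
\end{equation}

We now bound $Q$ in terms of $M.$ Let $S=1/(4\omega),$ so that $3S\le T.$ Then $u_S*\Delta=u_S*u_T*\lambda-u_S*\sigma,$ and by Fourier inversion
\begin{equation*}
\|u_S*\Delta\|_\infty\le\|u\|_1z+\frac{6S}{2\pi}M\le\|u\|_1z+SM.
\end{equation*}
By Parseval's identity $\|\Delta-u_S*\Delta\|_2\le\sqrt KS^{-\alpha}.$ Using $\|\psi\|_1\le\omega$ and $\|\psi\|_2\le\sqrt\omega,$ we obtain
\begin{equation*}
Q\le(1+\|u\|_1)\omega z+\frac M4+4^\alpha\sqrt K\omega^{\alpha+1/2}.
\end{equation*}
Insert this in \eqref{M} and move $M/2$ to the left-hand side.
\end{proof}

\begin{lem}
\label{deviation}
There is a constant $C_0,$ depending only on $u$ and $\|\phi_Z\|_1,$ such that for every law $\mu,$ with probability at least $1-1/n,$ for all $T=1,\ldots,\lceil\sqrt n\rceil$
\begin{equation*}
\|\hat\mu_T-u_T*\mu\|_\infty\le C_0\Lambda(T)\sqrt{\frac{T\log n}{n}},\qquad
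\|\hat\mu_T-u_T*\mu\|_2\le C_0\Lambda(T)\sqrt{\frac{T+\log n}{n}}.
\end{equation*}
\end{lem}

\begin{proof}
It suffices to show that for a fixed $T$ each inequality fails with probability at most $n^{-3}=e^{-y},$ where $y=3\log n\ge2.$ Write $\Lambda=\Lambda(T)$ and $\zeta=\hat\mu_T-u_T*\mu.$ Then $\zeta(x)$ is the centred average of the variables $W(x-X_j),$ where $W$ is the real function with $\phi_W(t)=\phi_u(t/T)/\phi_Z(t).$ We have $\|W\|_2\le\sqrt T\Lambda$ and $\|W\|_\infty\le T\Lambda.$

By Rosenthal's inequality, in the form given by Theorem 4.1 of \cite{pinelis}, independent centred variables $N_j$ satisfy
\begin{equation*}
\Big(\ex\Big|\sum N_j\Big|^y\Big)^{1/y}\le C\sqrt y\Big(\sum\ex N_j^2\Big)^{1/2}+Cy\Big(\sum\ex|N_j|^y\Big)^{1/y}
\end{equation*}
with an absolute constant $C.$ We apply this for each $x$ and take the $L^y$-norm in $x.$ Since $\|W^2*q\|_{y/2}\le\|W\|_2^2\|q\|_{y/2}\lesssim T\Lambda^2,$ $\|W\|_y\le T\Lambda$ and $T\log n\lesssim n,$ the result is
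\begin{equation*}
\big(\ex\|\zeta\|_y^y\big)^{1/y}\lesssim\sqrt{\frac yn}\,\|W^2*q\|_{y/2}^{1/2}+yn^{1/y-1}\|W\|_y\lesssim\Lambda\sqrt{\frac{T\log n}{n}}.
\end{equation*}
Furthermore $\zeta=u_{2T}*\zeta,$ so that $\|\zeta\|_\infty\lesssim T^{1/y}\|\zeta\|_y\lesssim\|\zeta\|_y$ by H\"older's inequality. Markov's inequality for $\|\zeta\|_y^y$ gives the first bound.

For the second we use the following consequence of the inequality of \cite{bousquet}. Let $\Xi$ be the supremum of $n^{-1}\sum_j(h(X_j)-\ex h(X_j))$ over a countable class of functions with $\|h\|_\infty\le b_1$ and $\ex h(X_1)^2\le b_2^2.$ Then with probability at least $1-e^{-y}$
\begin{equation*}
\Xi\le2\ex\Xi+b_2\sqrt{2y/n}+3b_1y/n.
\end{equation*}
Take the functions $h(x')=\int\theta(x)W(x-x')dx,$ with $\theta$ in a countable dense subset of the unit ball of $L^2.$ Then $\Xi=\|\zeta\|_2$ and $\ex\Xi\le\Lambda\sqrt{T/n}.$ We can take $b_1=\sqrt T\Lambda$ and, because $\|h\|_2\le\Lambda,$ also $b_2^2=\|q\|_\infty\Lambda^2.$ This gives the second bound.
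\end{proof}

The last lemma solves a real-variable problem of Prouhet-Tarry-Escott type in which the first power sums are required to differ.

\begin{lem}
\label{powers}
For every integer $L\ge2$ there are two lists $(a_i^{(0)})$ and $(a_i^{(1)}),$ each of at most $9L^6$ positive numbers, such that
\begin{equation*}
\sum_ia_i^{(0)}=\frac13,\qquad\sum_ia_i^{(1)}=1,\qquad\sum_i(a_i^{(0)})^k=\sum_i(a_i^{(1)})^k,\quad k=2,\ldots,L.
\end{equation*}
\end{lem}

\begin{proof}
Let $P_0(x)=\cos(L\arccos(2x-1))$ be the Chebyshev polynomial of degree $L$ on $[0,1].$ Its zeros $x_1,\ldots,x_L$ lie in $(0,1)$ and sum to $L/2.$ On polynomials of degree at most $L$ define $\mathcal DP(x)=(P(x)-P(0))/x.$ By the mean value theorem and Markov's inequality for polynomials, $\|\mathcal DP\|\le\|P'\|\le2L^2\|P\|$ in the supremum norm on $[0,1].$

Let $N=8L^6$ and $a=L/N,$ and put
\begin{equation*}
F(z)=e^{-Lz}(1-az)^{-N}=\exp\Big(N\sum_{k\ge2}\frac{(az)^k}{k}\Big),\qquad P_1=F(\mathcal D)P_0.
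\end{equation*}
The Taylor coefficients of $F$ are nonnegative, $F(0)=1$ and $2L^2a=1/(4L^3)\le1/2.$ Hence
\begin{equation*}
\|P_1-P_0\|\le F(2L^2)-1\le\exp\big(N(2L^2a)^2\big)-1=e^{1/2}-1<1.
\end{equation*}
So $P_1$ alternates in sign at the $L+1$ points of $[0,1]$ where $P_0=\pm1,$ and has $L$ zeros $y_1,\ldots,y_L$ in $(0,1).$

The polynomials $P_0$ and $P_1$ have the same leading coefficient. Moreover, $z^L(\mathcal D^kP_0)(1/z)$ is obtained from $z^{k+L}P_0(1/z)$ by deleting the powers of $z$ above the $L$th. Consequently
\begin{equation*}
\prod_i(1-y_iz)=F(z)\prod_i(1-x_iz)+O(z^{L+1}),\qquad z\to0.
\end{equation*}
Taking logarithms and comparing coefficients, we find that
\begin{equation*}
\sum_iy_i=\sum_ix_i=\frac L2,\qquad\sum_iy_i^k+Na^k=\sum_ix_i^k,\quad k=2,\ldots,L.
\end{equation*}
Let the first list consist of the $x_i,$ and the second of the $y_i$ together with $N$ copies of $a.$ Their sums are $L/2$ and $3L/2.$ Dividing all entries by $3L/2$ completes the proof.
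\end{proof}

\end{document}
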